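# On Landweber–Kaczmarz methods in Banach spaces with unbounded gaps in the control: sharp exponents for $p$-convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the loping Landweber–Kaczmarz iteration for $m$ nonlinear equations under the tangential cone condition, without assuming a cyclic order. The steps are grouped into windows, each of which visits every equation. The $k$th window has at most $L_k$ steps, where $(L_k)$ is nondecreasing. For $p$-convex penalties and descent steps comparable to the $(p-1)$th power of the residual, we prove strong convergence for exact data if $\sum_k k^{-1}L_k^{-1/\beta}=\infty$. The exponent $\beta\in(p-1,p]$ depends on $m$ and $p$ through an explicit recursion. For every $m\ge2$ and $p\ge2$, the condition is also necessary for convergence throughout this class of penalties and steps. For penalties that are only uniformly convex on bounded sets, with steps adapted to their modulus, we obtain convergence for a class of orders containing the cyclic one and almost all random ones. If the data norm is Fréchet differentiable, and the derivatives and the step rule are continuous, the discrepancy principle gives a regularization method in both cases.

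## 1. Introduction

### 1.1. Systems of ill-posed equations

Let $X$ and $Y$ be real Banach spaces, with $X$ reflexive. We want to solve

$$F_i(x)=y_i,\qquad i=1,\dots,m,\tag{1}$$

where $F_i$ maps a subset of $X$ into $Y$, from data satisfying $\|y_i^\delta-y_i\|\le\delta_i$. A Kaczmarz method uses a single equation $i_n$ at step $n$. The sequence $(i_n)$ is called the *control*.

Leitão and Marques Alves [10, theorems 4.2 and 4.3] state convergence and semi-convergence of a Landweber–Kaczmarz (LK) method for the cyclic control, when $X$ is uniformly convex and smooth. Here we ask how long an equation may be left unvisited before this conclusion is lost.

### 1.2. Related results

- The method of [10] combines the Banach space Landweber iteration [13] with the loping strategy of [4].
- The closest work is that of Jin and Wang [8], who treat the cyclic control with nonsmooth $p$-convex penalties. They also point out an error in the convergence proof of [10]. Their theorem requires convexity of power type, so it does not cover all spaces admitted in [10]. Inexact inner solvers are added in [6].
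- Randomly sampled controls lead to stochastic mirror descent. See [7] and its references for stopping rules and convergence rates with strongly convex penalties.
- For products of orthogonal projections in Hilbert space, bounded gaps imply norm convergence [12], whereas unrestricted controls do not [9]. Some controls with unbounded gaps are studied in [2, 11, 15].
- In finite dimensions, dual relaxation methods tolerate growing cycles with $\sum_k1/L_k=\infty$ [16].

### 1.3. The LK method with a general control

Let $\Theta$ be a convex penalty. We consider

$$\xi_{n+1}=\xi_n-t_nF_{i_n}'(x_n)^*j_n,\qquad x_{n+1}=\operatorname*{argmin}_{x\in X}\{\Theta(x)-\langle\xi_{n+1},x\rangle\}.\tag{2}$$

Here $j_n\in Y^*$ is a norming functional of the residual $F_{i_n}(x_n)-y^\delta_{i_n}$, whose norm is denoted by $r_n$. In [10], $\Theta$ is a power of the norm.

We assume that $\{0,1,2,\dots\}$ is divided into consecutive intervals $W_1,W_2,\dots$, called *windows*, such that the control takes every value in each of them. We also assume $|W_k|\le L_k$, with $(L_k)$ nondecreasing.

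For $p\ge2$, write $\beta^*=\beta/(\beta-1)$ and define

$$\beta_0=\beta_1=p,\qquad \beta_k=\frac{\beta_{k-1}^*+p\,\beta_{k-2}}{\beta_{k-1}^*+\beta_{k-2}}\quad(k\ge2).\tag{3}$$

Our main result concerns $m\ge2$ equations under the tangential cone condition, $p$-convex penalties, and descent steps $t_n\asymp r_n^{p-1}$. All such iterations converge strongly for exact data **if and only if**

$$\sum_{k\ge1}\frac1{k\,L_k^{1/\beta_{m-2}}}=\infty\tag{4}$$

(theorems 4.4 and 5.1). Thus windows of length $O(\log^a k)$ are admissible exactly when $a\le\beta_{m-2}$. For $p=2$ the critical values are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta_{m-2}$ | $2$ | $2$ | $3/2$ | $7/5$ | $13/10$ | $1$ |

Theorem 4.4 also covers penalties with no power type, for a smaller class of controls. Together with theorem 4.5, this case contains the convergence assertions of [10] in every space admitted there.

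**Outline of the paper.** Section 2 fixes the notation. Section 3 describes the algorithm and the admissible controls. Convergence is proved in section 4, and the necessity of (4) in section 5. Section 6 lists the limitations of the results.

## 2. Convex analysis and Bregman distances

### 2.1. Penalties and gauges

Throughout, $\Theta:X\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $\Theta(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We assume that $\Theta$ is *uniformly convex on bounded sets*. This means that $\frac12\Theta(x)+\frac12\Theta(z)-\Theta(\frac{x+z}2)$ is bounded away from zero when $x,z\in\operatorname{dom}\Theta$ stay bounded and $\|x-z\|$ is bounded away from zero.

The conjugate $\Theta^*$ is then continuous and bounded on bounded sets. For each $\xi\in X^*$, the function $\Theta-\langle\xi,\cdot\rangle$ has a unique minimizer $\nabla\Theta^*(\xi)$.

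A *gauge of order* $p\ge2$ is a continuous function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(t)/t^{p-1}$ is positive and nondecreasing for $t>0$. We put $\Phi(t)=t\varphi(t)$, so that

$$\Phi(\theta t)\le\theta^p\,\Phi(t),\qquad 0\le\theta\le1.\tag{5}$$

### 2.2. Bregman distances

The Bregman distance from $x=\nabla\Theta^*(\xi)$ to $z$ is

$$D(z,\xi)=\Theta(z)+\Theta^*(\xi)-\langle\xi,z\rangle\ge0.$$

For $z\in\operatorname{dom}\Theta$ and $\xi'\in X^*$, the definition gives

$$D(z,\xi')-D(z,\xi)=D(x,\xi')+\langle\xi'-\xi,x-z\rangle.\tag{6}$$

By uniform convexity, $D(z,\xi)\to0$ implies $\|z-x\|\to0$ as long as $z$ and $x$ stay bounded. Taking $z=\nabla\Theta^*(\xi')$ in (6) therefore shows that $\nabla\Theta^*$ is continuous.

If $\Theta$ is $p$-convex, there is $c_0>0$ such that $D(z,\xi)\ge c_0\|z-x\|^p$ for all $z$ and $\xi$.

## 3. An LK algorithm with a general control

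**Assumption 3.1.** There are $\xi_0\in X^*$, a closed bounded set $\mathcal B$ in the domain of all $F_i$, and $\eta\in[0,1)$ with the following properties.

(A0) System (1) has a solution $\bar x\in\mathcal B\cap\operatorname{dom}\Theta$, and $\nabla\Theta^*(\xi)\in\mathcal B$ whenever $D(\bar x,\xi)\le D(\bar x,\xi_0)$.

(A1) For all $x,z\in\mathcal B$ and all $i$, we have $\|F_i'(x)\|\le1$ and
$$\|F_i(z)-F_i(x)-F_i'(x)(z-x)\|\le\eta\|F_i(z)-F_i(x)\|.$$

By (A1), each $F_i$ is Lipschitz on $\mathcal B$ with constant $(1-\eta)^{-1}$.

**Algorithm 3.1.** Fix a control, a gauge $\varphi$ of order $p$, and $\tau,\gamma>0$ with
$$c_1:=1-\eta-(1+\eta)/\tau-\gamma>0.$$
Set $x_0=\nabla\Theta^*(\xi_0)$ and iterate (2). If $r_n\le\tau\delta_{i_n}$, skip the step by setting $t_n=0$. Otherwise choose $t_n$ such that

(S1) $\varphi(r_n/\kappa)\le t_n\le\varphi(\kappa r_n)$;

(S2) $D(x_n,\xi_{n+1})\le\gamma\,t_nr_n$.

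The gauge must be compatible with the penalty along the iteration:

(S3) $D(x_l,\xi_n)\ge\Phi(\|x_l-x_n\|/\kappa)$ for all $l,n$.

The constant $\kappa\ge1$ may depend on the data, but not on $l$ or $n$. Stop at the last step $\hat n$ of the first window in which all steps are skipped. If continued past $\hat n$, the iteration is stationary.

**Remark 3.1.** Let $\Theta$ be $p$-convex and $t_n=\omega r_n^{p-1}$. Then (S1) and (S3) hold with $\varphi(t)=t^{p-1}$. By [8, (2.5)], (S2) holds with $\gamma=\frac{p-1}p(\omega/2c_0)^{1/(p-1)}$. Hence all step sizes admitted in [8] are covered.

**Remark 3.2.** Algorithm 3.1 of [10], under assumptions (A0), (A1) and (A3) of that paper, is also covered, with a gauge of order 2.

There $\Theta=\|\cdot\|^s/s$ for some $s>1$, and $\mathcal B$ is the Bregman ball of (A0). Let $\rho$ be the modulus of smoothness of $X^*$. The function $\psi(u)=\rho(u)/u$ is continuous and strictly increasing, with $\psi(0+)=0$. The step rule reads
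$$t_n=\|x_n\|^{s-1}\psi^{-1}\big(\min\{\gamma r_n/(G\|x_n\|),\psi(1)\}\big).$$
Here $G$ is the constant for which the computation [10, (15)–(16)] gives
$$D(x_n,\xi_n+\zeta)\le G\|x_n\|^s\rho(u)\qquad\text{if }\|\zeta\|\le u\|\xi_n\|,\ 0<u\le1.\tag{7}$$
This yields (S2).

The iterates are bounded. They also stay away from zero, because $x_0\neq0$ and, from the first step that is not skipped, the nonincreasing sequence $D(\bar x,\xi_n)$ lies strictly below $D(\bar x,0)$ [10, lemma 3.2 and remark 3.3].

By Figiel's inequality [3], $\rho(v)/v^2\le C\rho(u)/u^2$ for $u\le v$. Hence $\varphi(t)=t\sup_{0<u\le t}\psi^{-1}(u)/u$ is comparable to $\psi^{-1}$ on $[0,\psi(1)]$. Extended linearly, it is a gauge of order 2 satisfying (S1).

Finally, (6) gives $D(x_l,\xi_n)\ge\langle\zeta,x_l-x_n\rangle-D(x_n,\xi_n+\zeta)$ for every $\zeta$. With (7) we obtain
$$D(x_l,\xi_n)\ge u\big(c\|x_l-x_n\|-C\psi(u)\big),\qquad 0<u\le1.$$
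Choosing $\psi(u)$ to be a small multiple of $\|x_l-x_n\|$ proves (S3).

**Lemma 3.3** (Monotonicity). *Under assumption 3.1 the iterates stay in $\mathcal B$, and every solution $\hat x\in\mathcal B\cap\operatorname{dom}\Theta$ satisfies*
$$D(\hat x,\xi_n)-D(\hat x,\xi_{n+1})\ge c_1t_nr_n.\tag{8}$$
*For exact data, the left-hand side is at most $2t_nr_n$. If all $\delta_i>0$, then $\hat n<\infty$.*

**Proof.** Suppose $x_n\in\mathcal B$ and step $n$ is not skipped. By (6), the left-hand side of (8) equals
$$t_n\langle j_n,F'_{i_n}(x_n)(x_n-\hat x)\rangle-D(x_n,\xi_{n+1}).$$
By (A1), the pairing differs from $r_n$ by at most $\eta r_n+(1+\eta)\delta_{i_n}$. With (S2), this gives both bounds. Then (A0) gives $x_{n+1}\in\mathcal B$.

In particular, $\sum t_nr_n<\infty$. If all $\delta_i>0$, then (S1) bounds the nonzero terms from below, so there are only finitely many of them. □

**Lemma 3.4.** *The sequence (3) is nonincreasing, lies in $(p-1,p]$, and tends to $p-1$.*

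**Proof.** The number $\beta_k$ is the zero of the decreasing function
$$f_k(\beta)=(p-\beta)\beta_{k-2}-(\beta-1)\beta^*_{k-1}.$$
We use induction. From $\beta_{k-1}>p-1$ we get $(p-2)\beta_{k-1}^*\le p-1<\beta_{k-2}$, so $f_k(p-1)>0$.

Clearly $f_2(\beta_1)<0$. For $k\ge3$,
$$(p-\beta_{k-1})\beta_{k-2}\le(p-\beta_{k-1})\beta_{k-3}=(\beta_{k-1}-1)\beta_{k-2}^*\le\beta_{k-1},$$
so $f_k(\beta_{k-1})\le0$. Thus $p-1<\beta_k\le\beta_{k-1}$.

A limit $\beta>1$ must satisfy $(p-\beta)\beta=\beta$. The limit $1$ is possible only when $p=2$. □

A *run* is an interval of steps on which the control is constant.

**Assumption 3.2.** One of the following holds.

(C1) There is $b$ such that each window contains an interval which uses all indices and consists of at most $b$ runs. Moreover, $\sum_kk^{-1}L_k^{-1/p}=\infty$.

(C2) $m\ge2$, $\varphi(t)=t^{p-1}$, and (4) holds.

**Remark 3.5.** Condition (C1) allows any gauge, and it holds whenever $(L_k)$ is bounded.

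Its first requirement is automatic for $m\le3$. Indeed, in a minimal interval using all indices, the first and the last index occur only once.

It also holds almost surely for a random control in which each index has conditional probability at least $\pi_0>0$ at each step. An interval of length $m\lceil A\log(k+1)\rceil$ misses the word $1,2,\dots,m$ with probability at most $(1-\pi_0^m)^{A\log(k+1)}$. This is summable for large $A$. By the Borel–Cantelli lemma, it suffices to merge finitely many initial intervals into one window.

## 4. Convergence analysis

Assumption 3.1 is in force, and the data are exact until theorem 4.5. Implied constants do not depend on the steps or intervals considered.

For a finite interval $I$ of steps, put
$$E(I)=\sum_{n\in I}t_nr_n,\qquad S(I)=\sum_{n\in I}t_n,\qquad R_I(x)=\max_{n\in I}\|F_{i_n}(x)-y_{i_n}\|.$$
Let $\bar I=I\cup\{\max I+1\}$, and let $\operatorname{diam}I$ be the diameter of $\{x_n:n\in\bar I\}$. We also write $R(x)=\max_i\|F_i(x)-y_i\|$ and $S_n=\sum_{l<n}t_l$.

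Since $t_nr_n\ge\Phi(r_n/\kappa)$ and the $F_i$ are Lipschitz,
$$R_I(x_\nu)\le\kappa\,\Phi^{-1}(E(I))+(1-\eta)^{-1}\operatorname{diam}I,\qquad\nu\in I.\tag{9}$$

The first lemma is a local form of the minimal residual argument of [5], which was adapted to Bregman distances in [8].

**Lemma 4.1.** *For $n,\nu\in\bar I$,*
$$D(x_\nu,\xi_n)\le6E(I)+2S(I)R_I(x_\nu).\tag{10}$$
*If $I$ is a run, then $\operatorname{diam}I\lesssim\Phi^{-1}(E(I))$.*

**Proof.** By (6),
$$D(x_\nu,\xi_n)=D(\bar x,\xi_n)-D(\bar x,\xi_\nu)+\langle\xi_\nu-\xi_n,x_\nu-\bar x\rangle.$$
By lemma 3.3, the difference of the first two terms is at most $2E(I)$. For $l\in I$, apply (A1) to the pairs $(x_l,x_\nu)$ and $(x_l,\bar x)$ to get
$$\|F'_{i_l}(x_l)(x_\nu-\bar x)\|\le2\big(2r_l+R_I(x_\nu)\big).$$
Multiplying by $t_l$ and summing proves (10).

In a run, choose $\nu\in I$ with $r_\nu$ minimal. Then $S(I)R_I(x_\nu)\le E(I)$, and the claim follows from (S3) and (5). □

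The next lemma is the origin of the recursion (3). Put $z_k=p/\beta_k-1$. These numbers are nonnegative and nondecreasing.

**Lemma 4.2.** *Let $\varphi(t)=t^{p-1}$.*

*(a) If $I$ uses at most $k$ indices, then $(\operatorname{diam}I)^p\lesssim|I|^{z_k}E(I)$.*

*(b) If $I$ uses exactly $k\ge2$ indices, then $R_I(x_\nu)^p\lesssim|I|^{z_{k-2}}E(I)$ for some $\nu\in I$.*

**Proof.** Assertion (a) is void for $k=0$, and it follows from lemma 4.1 for $k=1$. Let $k\ge2$ and assume (a) for smaller values. We may suppose that $I$ uses exactly $k$ indices and that $E:=E(I)>0$. Put $L=|I|$.

Take a minimal subinterval using all $k$ indices. Apart from its first and last steps, it uses only $k-2$ indices. Hence (b) follows from (9) and the induction hypothesis.

For (a), scan $I$ from the left and cut whenever all $k$ indices have appeared since the previous cut. This gives $N\ge1$ complete pieces and possibly a remainder. Put $\ell=L/N\ge1$.

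Without its last step, each piece $I'$ uses at most $k-1$ indices. By induction, $\operatorname{diam}I\lesssim\sum_{I'}(|I'|^{z_{k-1}}E(I'))^{1/p}$. Hölder's inequality now gives
$$(\operatorname{diam}I)^p\lesssim N^{p/\beta_{k-1}^*}L^{z_{k-1}}E=L^{p-1}\ell^{-p/\beta^*_{k-1}}E.\tag{11}$$

On the other hand, some complete piece satisfies $|I'|/L+E(I')/E\le2/N$. By (b), it contains a step $\nu$ with $R_I(x_\nu)^p\lesssim\ell^{z_{k-2}}E/N$. Moreover, $S(I)\lesssim L^{1/p}E^{1-1/p}$ by (S1) and Hölder's inequality. Thus (10) and (S3) give
$$(\operatorname{diam}I)^p\lesssim\ell^{1/\beta_{k-2}}E.\tag{12}$$

Take the geometric mean of (11) and (12), giving (11) the weight $\beta^*_{k-1}/(\beta^*_{k-1}+p\beta_{k-2})$. The powers of $\ell$ cancel, and the exponent of $L$ is
$$\frac{(p-1)\beta^*_{k-1}}{\beta^*_{k-1}+p\beta_{k-2}}=z_k.\qquad\square$$

**Lemma 4.3.** *Under assumption 3.2, $\liminf_{n\to\infty}(1+S_n)R(x_n)=0$.*

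**Proof.** Put $B_k=1$ in case (C1) and $B_k=L_k^{z_{m-2}}$ in case (C2), and let $M_k=L_kB_k$. In both cases
$$\sum_kk^{-1}M_k^{-1/p}=\infty.\tag{13}$$
By (9) and lemma 4.1 in case (C1), and by lemma 4.2(b) in case (C2), there are $C_0$ and $\nu_k\in W_k$ with
$$\Phi(R(x_{\nu_k})/C_0)\le B_kE(W_k).\tag{14}$$
Let $\bar E=\sum_nt_nr_n<\infty$, and suppose that $(1+S_n)R(x_n)\ge\varepsilon>0$ for all $n\ge n_0$.

If $(S_n)$ is bounded, then (14) gives $\sum1/B_k<\infty$. By Hölder's inequality, this contradicts (13). Hence $S_n\to\infty$.

For large $j$, define
$$I_j=\{n:2^j\le1+S_n<2^{j+1}\},\qquad\rho_j=\varepsilon2^{-j-1}/C_0,$$
$$\Phi_j=\Phi(\rho_j),\qquad K_j=\lceil\Phi_j^{-2}\rceil,\qquad G_j=E(I_j)+\Phi_j.$$
Then $\sum G_j<\infty$. Since $(t_n)$ is bounded, $S(I_j)\ge2^{j-1}$. Furthermore,
$$T_j:=\sum_{K_j<k\le K_{j+1}}\frac1{kM_k^{1/p}}\le\frac{\log(K_{j+1}/K_j)}{M_{K_j}^{1/p}}\lesssim\Big(\frac{\Phi_j}{\Phi_{j+1}M_{K_j}}\Big)^{1/p}.\tag{15}$$
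We show that $\sum T_j<\infty$, which contradicts (13).

*Case 1:* $2\bar E\,\Phi_jB_{K_j}\ge1$. For large $j$ this is possible only under (C2). Then $\Phi_j/\Phi_{j+1}=2^p$, and (15) gives $T_j\lesssim\Phi_j^{1/p}\lesssim2^{-j}$.

*Case 2:* $2\bar E\,\Phi_jB_{K_j}<1$. By (14), each window $W_k\subset[n_0,\max I_j]$ has $E(W_k)\ge\Phi_j/B_k$. If $W_{K_j}$ were among these windows, we would have
$$\bar E\ge\tfrac12K_j\Phi_j/B_{K_j}>\bar E.$$
So $I_j$ is covered by the first $K_j$ windows. At most $B_{K_j}G_j/\Phi_j$ of them lie inside $I_j$, and at most two more meet it. Therefore
$$|I_j|\le3M_{K_j}G_j/\Phi_j.$$

For any $u>0$, (S1) implies $t_n\le\kappa t_nr_n/u+\varphi(u)$. Take $u=4\kappa G_j2^{-j}$ and sum over $I_j$. We get $|I_j|\varphi(u)\ge2^{j-2}$, and thus
$$\Phi(u)\ge G_j/|I_j|\ge\Phi_j/(3M_{K_j}).$$
On the other hand, $u=CG_j\rho_{j+1}$ with a fixed $C$, and $G_j\to0$. By (5), $\Phi(u)\le(CG_j)^p\Phi_{j+1}$ for large $j$. Comparing with (15) gives $T_j\lesssim G_j$. □

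**Theorem 4.4** (Convergence for exact data). *Let assumptions 3.1 and 3.2 hold, and let $Y$ be any Banach space. For exact data, every sequence generated by algorithm 3.1 converges strongly to a solution $x_*\in\mathcal B$ of (1), and $D(x_*,\xi_n)\to0$.*

*Suppose moreover that $x^\dagger$ minimizes $D(\cdot,\xi_0)$ among the solutions in $\mathcal B$, and that $\mathcal N(F_i'(x^\dagger))\subset\mathcal N(F_i'(x))$ for all $x\in\mathcal B$ and all $i$. Then $x_*=x^\dagger$.*

**Proof.** Let $l\to\infty$ along a subsequence on which $(1+S_l)R(x_l)\to0$. By (10),
$$\limsup_lD(x_l,\xi_n)\le6\sum_{\nu\ge n}t_\nu r_\nu,$$
and the right-hand side tends to zero as $n\to\infty$. By (S3), $\limsup_l\|x_l-x_n\|\to0$, so the whole sequence $(x_n)$ is Cauchy. Its limit $x_*$ satisfies $R(x_*)=0$. Lower semicontinuity gives $D(x_*,\xi_n)\le6\sum_{\nu\ge n}t_\nu r_\nu\to0$.

For the second assertion, (A1) gives $x_*-x^\dagger\in\mathcal N(F_i'(x^\dagger))$ for all $i$. Hence $\langle\xi_n-\xi_0,x_*-x^\dagger\rangle=0$, and
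$$D(x^\dagger,\xi_n)-D(x_*,\xi_n)=D(x^\dagger,\xi_0)-D(x_*,\xi_0)\le0.$$
Therefore $D(x^\dagger,\xi_n)\to0$ and $x_n\to x^\dagger$. □

**Theorem 4.5** (Semi-convergence). *Let assumptions 3.1 and 3.2 hold, with a control that does not depend on the data. Assume in addition that:*

- *the norm of $Y$ is Fréchet differentiable away from zero;*
- *each $F_i'$ is continuous on $\mathcal B$;*
- *steps that are not skipped have the form $t_n=T_{i_n}(\xi_n,F_{i_n}(x_n)-y^\delta_{i_n})$, where $T_i(\cdot,0)=0$ and $T_i$ is continuous at the arguments occurring for exact data.*

*Then $x^\delta_{\hat n}\to x_*$ strongly as the noise levels $\delta_i>0$ tend to zero, where $x_*$ is the limit in theorem 4.4.*

**Proof.** We first show by induction that $\xi_n^\delta\to\xi_n$ for fixed $n$. If this holds for $n$, the iterates and residuals at step $n$ converge as well.

If $r_n=0$, then $t_n^\delta\to0$. If $r_n>0$, the step is not skipped for small noise, and $t_n^\delta\to t_n$. In that case $j_n^\delta\to j_n$ in norm, because a Fréchet differentiable norm has a continuous derivative [1]. In both cases $\xi_{n+1}^\delta\to\xi_{n+1}$.

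As in [7], monotonicity and stationarity after $\hat n$ give $D(x_*,\xi^\delta_{\hat n})\le D(x_*,\xi_n^\delta)$ for every $n$. Let first $\delta\to0$ and then $n\to\infty$. □

The step rules in remarks 3.1 and 3.2 have the continuity required here.

## 5. Optimality of the exponent

**Theorem 5.1.** *Let $m\ge2$, $p\ge2$ and $\gamma\in(0,1)$. Let $(L_k)$ be a nondecreasing positive sequence for which the series (4) converges. On $X=Y=\ell^p(\ell^2)$ there exist*

- *a proper, lower semicontinuous, $p$-convex penalty $\Theta$ with $\Theta(0)<\infty$,*
- *linear operators $F_1,\dots,F_m$ of norm one, and*
- *a control whose windows satisfy $|W_k|\le L_k$ for all large $k$,*

*with the following property. For exact data $y_i=0$, $\xi_0=0$ and $t_n=r_n^{p-1}$, iteration (2) satisfies (S1)–(S3) with $\varphi(t)=t^{p-1}$, but $(x_n)$ does not converge in norm.*

Assumption 3.1 then holds with $\bar x=0$, $\eta=0$ and a large ball $\mathcal B$. The finitely many exceptional windows do not affect (4).

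We construct the trajectory first and recover $\Theta$ by convex interpolation, as in performance estimation [14]. One component of the trajectory follows quarter circles between orthonormal vectors, a device used for projections in [9].

In this section, implied constants and the letters $c,C$ depend only on $m,p,\gamma$. We use a large parameter $K$ and a small parameter $\varepsilon\le1/K$, both eventually chosen in terms of $m,p,\gamma$. The constants do not depend on $K$ or $\varepsilon$ unless we say so.

Put $\beta=\beta_{m-2}$. In section 5.4 we choose a sequence with
$$\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j,\qquad\Lambda_j\le j^2,\qquad\sum_j1/\Lambda_j<\infty.\tag{16}$$
Let
$$b_j=2^{-j},\qquad \alpha_j=b_j/\Lambda_j,\qquad \mu_j=\alpha_j^p\Lambda_j^{\beta+1}.$$
We use only $j\ge j_0$, with $j_0$ large and chosen last. Since $p-1<\beta\le p$,
$$\mu_j/\Lambda_j\le b_j^p\le\mu_j\le b_j^p\Lambda_j\le b_j.\tag{17}$$

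### 5.1. Blocks, sites and the control

Let $g\ge1$. A *0-block* or *1-block of size $g$* is an interval of length $g$. For $k\ge2$, put
$$\varrho=g^{p-\beta_k},\qquad h=g^{(\beta_k-1)/(\beta_{k-1}-1)},$$
and let $N$ be the least odd integer with $N\ge g/h+1$. A *$k$-block of size $g$* is the alternating concatenation of $N$ $(k-2)$-blocks of size $\varrho$ and $N-1$ $(k-1)$-blocks of size $h$.

By (3) and lemma 3.4,
$$1\le\varrho\le h\le g,\qquad N\varrho^{\beta_{k-2}}=Nh^{\beta_{k-1}}\lesssim g^{\beta_k}=g^p/\varrho,\qquad3\le N\asymp g/h\le\varrho.\tag{18}$$
The last inequality follows from $(g/h)^{p-1}=\varrho\,h^{\beta_{k-1}-p}$. By induction, every block is symmetric and its length is comparable to its size.

A *period of stage $j$* is an $(m-2)$-block followed by an $(m-1)$-block, both of size $\Lambda_j$. Lay down $\lceil1/\mu_j\rceil$ periods of stage $j$ for $j=j_0,j_0+1,\dots$, with the first block centred at $0$. Fill the rest of the line, to the left, with periods of stage $j_0$. Call this tiling $\mathcal T_{m-1}$.

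For $k\ge2$, obtain $\mathcal T_{k-1}$ from $\mathcal T_k$ by splitting every $k$-block into its constituents. Then $k$-blocks and $(k-1)$-blocks alternate in $\mathcal T_k$. If two such neighbours have sizes $g$ and $g'$, respectively, then
$$g^{p-\beta_k}\lesssim g'\lesssim g.\tag{19}$$
For $k=m-1$ this follows from (16). For the step from $k$ to $k-1$, a new $(k-2)$-block has size $\varrho$, and a neighbour has size $g''\in\{h,g'\}$. Thus $\varrho\lesssim g''\lesssim g$ and $(g'')^{p-\beta_{k-1}}\lesssim g^{p-\beta_k}=\varrho$.

Let $Z_1$ be the set of centres of all 1-blocks. For $2\le k\le m$, let $Z_k$ be the set of centres of the $(k-2)$-blocks of $\mathcal T_{k-1}$. The points of $Z_1\cup Z_2$ are called *sites*. They belong alternately to $Z_1$ and $Z_2$. Since $N$ is odd, $Z_k\subset Z_{k-2}$ for $k\ge3$.

For $y\in Z_k$, $k\ge2$, let $\theta_y^k$ be the tent function of height one supported on the middle half of the $(k-2)$-block centred at $y$. The definitions give three facts.

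- (T1) For $k\le3$, the only site at which $\theta^k_y>0$ is $y$.
- (T2) Every $\theta^k_y$ vanishes on $Z_{k-1}$.
- (T3) The site preceding a point of $Z_3$ is the last site of a 2-block, and every $\theta^4_y$ vanishes there.

For a $k$-block $G$, $1\le k<m$, let $J_G=[y^-,y^+]$ be the interval between consecutive points of $Z_{k+1}$ that contains $G$. Put
$$\omega_G=\max\{1_{J_G},\theta^{k+1}_{y^-},\theta^{k+1}_{y^+}\}.$$
By (19), $|J_G|\asymp g$.

The control passes through the sites from left to right. At a site $y$, it makes one or more steps with each index $i$ such that $y\in Z_i$; their numbers are fixed below. It then makes one *closing step*, whose index is the largest $i\le3$ such that the next site lies in $Z_i$.

We number the steps by integers, with step $0$ the first one at the site $0$. Let $s_n$ be the site of step $n$.

### 5.2. Units

The trajectory is a direct sum of *units*. There is one unit of level $k$ for each $k$-block with $2\le k<m$, and one *main unit* of level $m$. A unit of level $k$ involves only the indices $k$ and $k-1$.

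**Phases and weights.** Let $y_1<\dots<y_N$ be the points of $Z_k$ in a $k$-block $G$, and put $y_0=-\infty$, $y_{N+1}=\infty$. *Phase* $2i-1$ is the point $y_i$, and phase $2i$ is the interval $(y_i,y_{i+1})$. Let $q(n)$ be the phase containing $s_n$. Define
$$w_{2i-1}=\theta^k_{y_i},\qquad w_{2i}=\Big(\omega_G-\sum_{i'=1}^N\theta^k_{y_{i'}}\Big)1_{(y_i,y_{i+1})},$$
$$w_-=(1-\omega_G)1_{(-\infty,y^-)},\qquad w_+=(1-\omega_G)1_{(y^+,\infty)}.$$
These functions form a partition of unity. By (19), their Lipschitz constants are $\lesssim1/\varrho$.

For the main unit we use the points $0=y_1<y_2<\cdots$ of $Z_m$, the phases $q\ge1$, and $\omega_G=1$ on $J_G=[0,\infty)$. Phases $2i-1$ and $2i$ are assigned to the stage of $y_i$.

**States.** In odd phases we call the index $k$ *moving* and the index $k-1$ *loaded*. In even phases the roles are exchanged.

Each unit has vectors $a_q,P_q,v_q\in\ell^2$. Let $u^q\in\ell^2\times\ell^2$ have component $v_q$ at the moving index and $a_q-v_q$ at the loaded index. Put $u^\pm=0$ and
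$$u_G(s)=\sum_qw_q(s)u^q.$$
For the unit of a block we always take $v_0=v_{2N}=0$.

The unit has a state $\lambda_n\in\ell^2\times\ell^2$. If $i_n\in\{k,k-1\}$, step $n$ subtracts $|u|^{p-2}u$ from component $i_n$ of the state, where $u$ is component $i_n$ of $u_G(s_n)$. Other steps leave the state unchanged.

**Lemma 5.2.** *A step that changes the state of a unit occurs at a site where some $w_q$ equals one. Either it uses the moving index of phase $q$, or it uses the loaded index and is the last step at which $w_q>0$. In the second case we call it a* kick.

*Kicks occur only at levels 2 and 3. A kick in phase $2N$ occurs only at level 2, at the site $y^+$.*

*Let $z\in Z_1$. Consider the unit containing $z$, of level 3 if $z\in Z_3$ and of level 2 otherwise. This unit is kicked on entering and on leaving $z$.*

**Proof.** A step with index $i$ at a site $s$ concerns only the levels $i+1$ and $i$.

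*Level $i+1$.* By (T1)–(T3), all tents $\theta^{i+1}_y$ vanish at $s$, unless $i\le2$, $s\in Z_{i+1}$ and the step is closing. In that exceptional case, the unit containing $s$ is kicked, and all other units of its level vanish at $s$.

Otherwise, component $i$ of $u_G(s)$ equals $w_q(s)v_q$ with $q$ even. Here either $q\in\{0,2N\}$ and $v_q=0$, or $w_q(s)=1$.

*Level $i$.* If $s\in Z_i$, only the unit containing $s$ is nonzero there, and $i$ is its moving index.

Otherwise the step is closing, $i\in\{2,3\}$, and the next site $y$ lies in $Z_i$. The unit $G$ containing $y$ has $s\in J_G$ and is kicked. Another unit of level $i$ can be nonzero at $s$ only if some tent of level $i+1$ is positive there. By (T1) and (T3), this means $i=2$ and $s\in Z_3$. Then $s$ is the point $y^+$ of the preceding 2-block, whose unit is kicked in phase $2N$.

The assertion about $z$ follows from these cases and the rule for closing steps. □

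We choose each remaining $v_q$ so that the moving steps of phase $q$ carry the moving component along a segment to $P_{q+1}$. If there are $T$ such steps, this means that $T|v_q|^{p-2}v_q$ equals the starting point minus $P_{q+1}$. During phase $q$ the loaded component is then $P_q$.

Define $d_G(n)$, up to an additive constant, as follows. It decreases by $|u|^p$ in a moving step and by $(1-\gamma)|u|^p$ in a kick. For $n\ge0$, put
$$d_n=1+\sum_G\big(d_G(n)-d_G(0)\big).$$

**The unit of a block.** Let $f_0,\dots,f_{2N}$ be orthonormal and orthogonal to a fixed plane. Let $\sigma_q$ be the unit vector in that plane with angle $-1$ for $q\le1$, angle $2$ for $q\ge2N-1$, and angle $q/(2N)$ otherwise. Put
$$a_q=\varrho(\sigma_q+f_q),\qquad P_q=Kg^p\varrho^{-1}(\sigma_q+f_q/N).$$
The initial state is $P_0$ at index $k$ and $P_1$ at index $k-1$. For $\bar q\ne q$,
$$\langle a_q,P_q-P_{\bar q}\rangle=Kg^p\big(\tfrac12|\sigma_q-\sigma_{\bar q}|^2+1/N\big).\tag{20}$$

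For $0<q<2N$, let $i$ be the moving index of phase $q$. At one site of $Z_i$ in that phase, we add
$$\big\lceil\varepsilon^{1-p}\big(|P_{q+1}-P_{q-1}|+(2\varrho)^{p-1}\big)\big\rceil$$
steps with index $i$ to the control. Inductively, each kick has length at most $(2\varrho)^{p-1}$, and $|v_q|\le\varepsilon$.

The total length of the segments is $\lesssim Kg^p/\varrho$. For $k\le3$ we have $\beta_{k-2}=p$, so the kicks lower $d_G$ by $\lesssim N\varrho^p\lesssim g^{\beta_k}$. Hence, by (18) and $\varepsilon K\le1$,
$$\text{the total decrease of }d_G\text{ is }\lesssim g^{\beta_k}\lesssim g^p/N.\tag{21}$$
The number of added steps is at most $C(K,\varepsilon)g^{\beta_k}$.

Finally, if $G$ lies in stage $j$, we multiply $a_q$ and $v_q$ by the *amplitude* $\alpha_j$, and $P_q$ by $\alpha_j^{p-1}$. This multiplies $d_G$ by $\alpha_j^p$.

By (18) and induction on $k$, the sum of $(\text{size})^{\beta_{\text{level}}}$ over a $k$-block of size $g$ and all its sub-blocks is $\lesssim g^{\beta_k}$. Consequently, a period of stage $j$ has $\lesssim\Lambda_j^\beta$ sites. The units of its blocks add at most $C(K,\varepsilon)\Lambda_j^\beta$ steps, and their total decrease is $\lesssim\alpha_j^p\Lambda_j^\beta=\mu_j/\Lambda_j$.

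**The main unit.** Let $\{e_j\}\cup\{f_q\}$ be orthonormal, and let $Be_j=b_je_j$. During stage $j$, let $\sigma_q$ advance in equal steps along the quarter circle from $e_j$ to $e_{j+1}$. Thus $\sigma_q=e_j$ in the first phase of stage $j$, and $|\sigma_{q+1}-\sigma_q|\lesssim\mu_j$. For $q$ in stage $j$, put
$$a_q=B\sigma_q+b_jf_q,\qquad P_q=\zeta_qB^{-1}\sigma_q+Kb_j^{p-1}f_q.$$
Here $\zeta_1=1$, and $\zeta_{q+1}$ is the value of $d_n$ at the first step of phase $q$. The initial state is $P_2$ at index $m$ and $P_1$ at index $m-1$, so $v_1=0$. For $\bar q\neq q$,
$$\langle a_q,P_q-P_{\bar q}\rangle=\zeta_q-\zeta_{\bar q}+\tfrac12\zeta_{\bar q}|\sigma_q-\sigma_{\bar q}|^2+Kb_j^p.\tag{22}$$

In each phase of stage $j$, we add $\lceil C_1K\varepsilon^{1-p}\Lambda_j^\beta\rceil$ steps with the moving index $i$ at a site of $Z_i$. This completes the definition of the control, which does not depend on the $\zeta_q$ or the $v_q$.

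We claim that, for large $C_1$ and $j_0$,
$$d_n\in[\tfrac12,1],\qquad|v_q|\le\varepsilon\alpha_j,\qquad d_n\text{ decreases by }\lesssim\mu_j/\Lambda_j\text{ during phase }q.\tag{23}$$
Suppose this holds before phase $q$. Then $|\zeta_{q+1}-\zeta_q|$ and $|\zeta_q-\zeta_{q-1}|$ are at most $\mu_j$, because $\Lambda_j$ is large. By (17), both the length of the segment in phase $q$ and the distance between the two components of the state are
$$\lesssim K\mu_j/b_j=K\alpha_j^{p-1}\Lambda_j^\beta.\tag{24}$$
This gives $|v_q|\le\varepsilon\alpha_j$ for large $C_1$.

The moving steps therefore lower $d_n$ by $\lesssim\varepsilon K\mu_j/\Lambda_j$. A kick is possible only for $m\le3$, and then it costs $\lesssim b_j^p=\mu_j/\Lambda_j$. The other units were estimated above. The total decrease is thus $\lesssim\sum_{j\ge j_0}1/\Lambda_j$, which is below $1/2$ for large $j_0$. This proves (23).

### 5.3. The interpolation inequality

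Let $Y=\ell^p(\ell^2)$, with one copy of $\ell^2$ reserved for each unit. Let $X$ be the $\ell^p$-sum of $m$ copies of $Y$ and one copy of $\ell^2$. It is isometric to $Y$. Let $F_i$ be the projection onto the $i$th copy of $Y$.

Define $x_n\in X$ as follows. The vector $F_ix_n$ collects component $i$ of all $u_G(s_n)$. The last component of $x_n$ is $\sum_qw_q(s_n)\sigma_q$, formed with the weights and vectors of the main unit. In the same way, $\xi_n\in X^*$ collects the differences $\lambda_n-\lambda_0$ of all units, and its last component is zero.

The duality map of $Y$ with gauge $t^{p-1}$ acts on each summand as $u\mapsto|u|^{p-2}u$. Hence the first equation in (2) holds with $t_n=r_n^{p-1}$.

For $l,n\ge0$, put
$$\Delta(l,n)=d_n-d_l-\langle\xi_n-\xi_l,x_l\rangle=\sum_G\Delta_G,$$
$$\Delta_G=d_G(n)-d_G(l)-\langle u_G(s_l),\lambda_n-\lambda_l\rangle.$$

Fix $l$ and $n$. For the unit of a block, define
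$$M(q,q')=\begin{cases}0,&|q-q'|\le1,\\ g^p,&|q-q'|\ge2\text{ and }\{q,q'\}\cap\{0,2N\}\ne\emptyset,\\ (h|q-q'|)^p,&\text{otherwise},\end{cases}$$
and
$$\Pi_G=\sum_{q=0}^{2N}w_q(s_l)M(q,q(n)).$$
Let $\Pi'_G=\varrho^p$ if $w_{q(l)}(s_l)=1$ and the phases $q(l)$, $q(n)$ are adjacent and separated by a kick. Otherwise let $\Pi_G'=0$.

For the main unit, let $j$ be the stage of $q(l)$. We define $\Pi_G$ and $\Pi_G'$ in the same way, with $\varrho=\Lambda_j$ and $M(q,q')=\Lambda_j^p$ for $|q-q'|\ge2$.

For $y\in Z_k$, let $\chi_y^k=1-\theta_y^k(s_l)$ if $s_l<y<s_n$, and $\chi^k_y=0$ otherwise.

**Lemma 5.3.** *For large $K$ and small $\varepsilon$, the unit of a $k$-block with amplitude $\alpha$ satisfies*
$$\alpha^{-p}\Delta_G\ge cK\Pi_G+c\Pi_G'-Cg^p\big(\chi_{y^-}^{k+1}+\chi_{y^+}^{k+1}\big).\tag{25}$$
*The main unit satisfies (25) with $\alpha=\alpha_j$ and without the last term, provided $|q(l)-q(n)|\le2$.*

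**Proof.** Consider first the unit of a block, and normalize $\alpha=1$. Let $\ell_q$ be the affine function with gradient $u^q$ that agrees with $d_G$ along the segment of phase $q$. Let $\ell_-$ and $\ell_+$ be the initial and final values of $d_G$.

We have $\ell_q(\lambda_l)=d_G(l)$ whenever $w_q(s_l)>0$. Indeed, by lemma 5.2, at a site with two positive weights the state rests at a common endpoint of two segments, or at its initial or final value. Therefore
$$\Delta_G=\sum_qw_q(s_l)\big(d_G(n)-\ell_q(\lambda_n)\big),$$
where the sum includes $q=\pm$.

The term $q=+$ is nonnegative. The term $q=-$ vanishes unless $s_n>y^-$, so by (21) it is at least $-Cg^p\chi^{k+1}_{y^-}$.

Suppose that a kick in phase $2N$ precedes step $n$. It increases the bracket for $q=2N$, and it changes the brackets for $0\le q<2N$ by $O(\varrho^p)$. If one of the latter has positive weight, then $\chi^{k+1}_{y^+}=1$. This kick is therefore covered by the last term of (25), and we disregard it from now on.

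It remains to bound $\ell_{q'}-\ell_q$ on the segment of phase $q'=q(n)$, for $q\ne q'$. This function is affine, so it suffices to check the endpoints. Up to one kick, an endpoint $\lambda$ has components $P_i$ and $P_{i+1}$, with $i\in\{q'-1,q'\}$.

*Case 1:* $q\in\{i,i+1\}$. If no kick separates $q$ and $q'$, then $\ell_{q'}(\lambda)=\ell_q(\lambda)$. Otherwise, let $u$ be the vector of the kick, so that $|u|\asymp\varrho\ge1$. The difference equals $\gamma|u|^p$ if $q<q'$. It is at least $(1-\gamma)|u|^p-\varepsilon|u|^{p-1}$ if $q>q'$. Both quantities are $\gtrsim\varrho^p$.

*Case 2:* $q\notin\{i,i+1\}$. Let $\bar q\in\{i,i+1\}$ have the parity of $q$, and let $\lambda'$ lie on the segment of phase $q$. Write $[\lambda]$ for the distance between the two components of $\lambda$. The form of $u^q$ gives
$$\big|\langle u^q,\lambda'-\lambda\rangle-\langle a_q,P_q-P_{\bar q}\rangle\big|\le|a_q|\cdot(\text{length of the kick})+|v_q|\big([\lambda]+[\lambda']\big).\tag{26}$$
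The right-hand side is $\lesssim\varrho^p+\varepsilon Kg^p/\varrho\lesssim g^p/N$. Also,
$$\ell_{q'}(\lambda)-\ell_q(\lambda)=\ell_{q'}(\lambda)-\ell_q(\lambda')+\langle u^q,\lambda'-\lambda\rangle,$$
and the first two terms on the right are values of $d_G$. By (20) and (21), for large $K$,
$$\ell_{q'}(\lambda)-\ell_q(\lambda)\gtrsim Kg^p\big(|\sigma_q-\sigma_{\bar q}|^2+1/N\big).$$

This is always $\gtrsim\varrho^p$. If $|q-q'|\ge2$, then $|\sigma_q-\sigma_{\bar q}|\gtrsim|q-q'|/N$. If in addition $q$ or $q'$ lies in $\{0,2N\}$, then $|\sigma_q-\sigma_{\bar q}|\gtrsim1$. Since $p\ge2$ and $N\asymp g/h$, the bound is $\gtrsim KM(q,q')$. This proves (25).

For the main unit, only phases with $|q-q'|\le3$ occur. Case 1 is unchanged after scaling. In case 2, use (17), (23) and (24). They show that the right-hand side of (26), the change in $d_G$, and $|\zeta_q-\zeta_{\bar q}|$ are all $\lesssim b_j^p$. Thus (22) gives the lower bound $cKb_j^p=cK\alpha_j^p\Lambda_j^p$. □

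**Lemma 5.4.** *For suitable $K$, $\varepsilon$ and $j_0$, there is $c>0$ such that $\Delta(l,n)\ge c\|x_l-x_n\|^p$ for all $l,n\ge0$.*

**Proof.** Let $j$ and $j'$ be the stages of the main phases of $l$ and $n$. At each site, at most three units of each level are nonzero.

*Case 1: the main phases of $l$ and $n$ differ by at most 2.* Let $I$ be the closed interval with endpoints $s_l$ and $s_n$. Then $|I|\lesssim\Lambda_j$. All units that are nonzero at $s_l$ or $s_n$, or that contribute to the right-hand side of (25), have amplitudes comparable to $\alpha_j$. The Lipschitz bounds for the weights and (17) give
$$\|x_l-x_n\|\lesssim\alpha_j|I|.\tag{27}$$

We first absorb the negative terms of (25). Let $\Pi_k$ be the sum of $\Pi_G$ over level $k$. Let $V_k$ be the sum of $g^p(\chi^{k+1}_{y^-}+\chi^{k+1}_{y^+})$ over all $k$-blocks, and put $V_m=0$. We claim that
$$V_{k-1}\lesssim\Pi_k+V_k,\qquad3\le k\le m.\tag{28}$$

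For a point $y_i$ of a unit $G$ of level $k$,
$$\chi^k_{y_i}=1_{\{y_i<s_n\}}\Big(w_-(s_l)+\sum_{0\le q<2i-1}w_q(s_l)\Big).$$
In $V_{k-1}$, this quantity is multiplied by the $p$th powers of the sizes of the two $(k-1)$-blocks next to $y_i$. These sizes equal $h$, except to the left of $y_1$ and to the right of $y_N$, where they are $\lesssim g$ by (19).

For fixed $q$, the sum of these powers over all $i$ with $q<2i-1<q(n)$ is therefore $\lesssim M(q,q(n))$. The terms containing $w_-$ add up to $\lesssim g^p\chi^{k+1}_{y^-}$. For the main unit there is no $w_-$, and only boundedly many blocks occur, each of size $\asymp\Lambda_j$. This proves (28).

It follows that $\sum_{k\ge2}V_k\lesssim\sum_k\Pi_k$. For large $K$, lemma 5.3 yields
$$\Delta(l,n)\gtrsim\alpha_j^pQ,\qquad Q:=\sum_G(\Pi_G+\Pi'_G).\tag{29}$$

Next we prove, by induction on the level $k\geq1$, that every $k$-block and the main unit satisfy
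$$\omega_G(s_l)\,|I\cap J_G|^p\lesssim Q.\tag{30}$$

Let $k=1$, and let $z$ be the centre of $G$. The sites of $J_G$ are $y^-$, $z$ and $y^+$. If the left-hand side of (30) is nonzero, then $s_l$ is one of them, and $I$ contains $z$ and one of $y^\pm$.

Consider the unit associated with $z$ in lemma 5.2. The three sites lie in consecutive phases of this unit, each with weight one, and these phases are separated by kicks. So $l$ and $n$ lie in different phases, and the unit contributes $\gtrsim\varrho^p$ to $Q$. Since $h=\varrho$ at level 2, the size of $G$ is comparable to this $\varrho$. This proves (30) for $k=1$.

Let $k\ge2$. Since $\omega_G=\sum_{q\ge0}w_q$ and at most two weights are positive at $s_l$, it suffices to bound $w_q(s_l)|I\cap J_G|^p$ for one phase $q$ of positive weight.

- If $|q-q(n)|\ge2$, then $|I\cap J_G|^p\lesssim M(q,q(n))$, and we use $\Pi_G$.
- If $|q-q(n)|\le1$ and $q$ is even, then $s_l$ and $I\cap J_G$ lie in one interval $J_{G'}$ between consecutive points of $Z_k$. Here $G'$ is a $(k-1)$-block and $\omega_{G'}(s_l)=1$.
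- If $|q-q(n)|\le1$ and $q=2i-1$, then $I\cap J_G$ is covered by the two intervals $J_{G'}$ and $J_{G''}$ meeting at $y_i$. Both $\omega_{G'}$ and $\omega_{G''}$ dominate $w_q$.

In the last two cases the induction hypothesis applies. This proves (30).

For the main unit, (30) says that $|I|^p\lesssim Q$. With (27) and (29), this settles case 1.

*Case 2: the main phases differ by at least 3.* Write
$$\Delta(l,n)=d_n-d_l+\sum_G\langle u_G(s_l),\lambda_l-\lambda_n\rangle.$$
By (21) and (25), the units of blocks contribute at least $-Cb_j^p$ to this sum.

The term of the main unit is a convex combination of terms $\langle u^q,\lambda_l-\lambda\rangle$. Here $w_q(s_l)>0$, and $\lambda$ is an endpoint of the segment of phase $q(n)$. To each of them we apply (26) and (22), with $\bar q\ne q$ and $|\bar q-q(n)|\le1$. By (23),
$$\zeta_q=d_l+O(b_j^p),\qquad\zeta_{\bar q}=d_n+O(b_{j'}^p).$$
Hence, for one such pair $q,\bar q$,
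$$\Delta(l,n)\ge\tfrac14|\sigma_q-\sigma_{\bar q}|^2+cKb_j^p-\mathcal E.$$
By (17), (23) and (24), the error satisfies $\mathcal E\lesssim b_j^p$ if $|j-j'|\le3$, and $\mathcal E\lesssim b_{j_0}$ in any case.

If $|j-j'|\le3$, the error is absorbed by taking $K$ large. If $|j-j'|>3$, then $\sigma_q\perp\sigma_{\bar q}$, and the error is absorbed by taking $j_0$ large. In both situations,
$$\Delta(l,n)\gtrsim|\sigma_q-\sigma_{\bar q}|^2+b_j^p+b_{j'}^p.$$
Since $\|x_l-x_n\|\lesssim|\sigma_q-\sigma_{\bar q}|+b_j+b_{j'}$ and $p\ge2$, the proof is complete. □

### 5.4. Proof of theorem 5.1

With $c$ from lemma 5.4, define
$$\Theta(x)=\sup_{n\ge0}\big\{\langle\xi_n,x\rangle-d_n+c\|x-x_n\|^p\big\}.$$
In $X$ we have
$$\Big\|\frac{x+z}2\Big\|^p+\Big\|\frac{x-z}2\Big\|^p\le\frac{\|x\|^p+\|z\|^p}2,$$
as follows from the parallelogram law in each summand. Hence $\Theta$ is $p$-convex. It is lower semicontinuous and grows superlinearly. Since $(x_n)$ and $(d_n)$ are bounded, $\Theta(0)<\infty$.

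By lemma 5.4, the supremum at $x=x_l$ is attained for $n=l$. Thus $\xi_l\in\partial\Theta(x_l)$ and $\Theta^*(\xi_l)=d_l$. So $(x_n,\xi_n)$ is the iteration (2), and $D(x_l,\xi_n)=\Delta(l,n)$.

This gives (S3), and (S1) is immediate. The definition of $d_G$ gives $\Delta(n,n+1)\le\gamma r_n^p$, which is (S2). The last component of $x_n$ takes every value $e_j$, $j\ge j_0$, so $(x_n)$ does not converge.

Let the windows consist of the steps made at the sites in $[y_i,y_{i+1})$, where $y_i$ are the points of the main unit. Each window contains a point of $Z_m$ and a whole $(m-1)$-block, so it uses all indices. In stage $j$ its length is at most $C_*\Lambda_j^\beta$. Once $K$ and $\varepsilon$ are fixed, $C_*$ depends only on $m,p,\gamma$.

We now choose $\Lambda_0=1$ and
$$\Lambda_j=\min\big\{2\Lambda_{j-1},\ j^2,\ (L_{2^j}/C_*)^{1/\beta}\big\},\qquad j\ge1.$$
By Cauchy condensation, the convergence of (4) means that $\sum_jL_{2^j}^{-1/\beta}<\infty$. Since
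$$\frac1{\Lambda_j}\le\frac1{2\Lambda_{j-1}}+\frac1{j^2}+\Big(\frac{C_*}{L_{2^j}}\Big)^{1/\beta},$$
the conditions (16) hold for $j\ge1$.

Finally, if $W_k$ belongs to a large stage $j$, then $k\ge1/\mu_{j-1}\ge2^j$ by (16) and (17). Hence $|W_k|\le L_{2^j}\le L_k$. □

## 6. Conclusions and future work

For $p$-convex penalties and descent steps of order $r_n^{p-1}$, condition (4) determines exactly how fast the windows of an LK iteration may grow. Windows of length $O(\log^{p-1}k)$ are admissible for every $m$. By lemma 3.4, no larger power of the logarithm has this property. Under (C1), convergence requires neither smoothness of $X$ nor convexity of power type.

The necessity statement is restricted in three ways. It concerns exact data. The penalty in theorem 5.1 is a general $p$-convex functional, not a power of a norm. The steps satisfy the descent test (S2) for any prescribed $\gamma$, but we do not claim that they satisfy the a priori rules of [8] or [10].

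We have not determined whether special penalties, such as a squared Hilbert norm, allow longer windows. For gauges that are not powers and $m\ge4$, controls outside (C1) are not covered.

## References

[1] Cioranescu I 1990 *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems* (Dordrecht: Kluwer)

[2] Eskandari R and Moslehian M S 2024 Convergence of random products of countably infinitely many projections arXiv:2405.04848

[3] Figiel T 1976 On the moduli of convexity and smoothness *Studia Math.* **56** 121–55

[4] Haltmeier M, Leitão A and Scherzer O 2007 Kaczmarz methods for regularizing nonlinear ill-posed equations: I. Convergence analysis *Inverse Problems Imaging* **1** 289–98

[5] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[6] Jin Q 2016 Landweber–Kaczmarz method in Banach spaces with inexact inner solvers arXiv:1603.07490

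[7] Jin Q 2026 On convergence rates of stochastic mirror descent method under the discrepancy principle arXiv:2611.38552

[8] Jin Q and Wang W 2013 Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals *Inverse Problems* **29** 085011

[9] Kopecká E and Paszkiewicz A 2017 Strange products of projections *Israel J. Math.* **219** 271–86

[10] Leitão A and Marques Alves M 2012 On Landweber–Kaczmarz methods for regularizing systems of ill-posed equations in Banach spaces *Inverse Problems* **28** 104008

[11] Melo Í D L, da Cruz Neto J X and de Brito J M M 2022 Strong convergence of alternating projections *J. Optim. Theory Appl.* **194** 306–24

[12] Sakai M 1995 Strong convergence of infinite products of orthogonal projections in Hilbert space *Appl. Anal.* **59** 109–20

[13] Schöpfer F, Louis A K and Schuster T 2006 Nonlinear iterative methods for linear ill-posed problems in Banach spaces *Inverse Problems* **22** 311–29

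[14] Taylor A B, Hendrickx J M and Glineur F 2017 Smooth strongly convex interpolation and exact worst-case performance of first-order methods *Math. Program.* **161** 307–45

[15] Thimm D K 2023 Most iterations of projections converge arXiv:2311.04663

[16] Tseng P and Bertsekas D P 1987 Relaxation methods for problems with strictly convex separable costs and linear constraints *Math. Program.* **38** 303–21
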